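# Hyper-parameter estimation without equilibration: gradient descent and EM algorithm on finite-dimensional lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Boltzmann machine learning, the hyper-parameters of a Markov random field move while the Glauber dynamics that supplies the gradient is still relaxing. We analyze this coupled process for finite-range, finite-alphabet models on the $d$-dimensional torus, with a fixed number of hyper-parameters kept bounded by a convex penalty. No mixing assumption is made on the prior, so critical points, phase coexistence and frustration are allowed.

For noiseless images, or a known and sufficiently weak noise, we prove that damped learning at a *large* constant rate reaches the maximizer of the penalized marginal likelihood from every initial state. On large lattices, any given accuracy is attained in a number of sweeps independent of the size, with no reduction of the learning rate. Without damping, the true value is locally attracting at *every* learning rate, for translation-invariant models when the chain starts from a noiseless sample. For arbitrary strictly positive noise channels, slow gradient descent, and the EM algorithm with exact M step at any rate, spend most of their time at approximately stationary points.

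## I. INTRODUCTION

Bayesian image restoration with a Markov random field prior [1] requires hyper-parameters that must be inferred from the degraded image. The gradient of the marginal likelihood is the difference between a posterior and a prior expectation [2], and both are estimated by Markov chain Monte Carlo. In practice the chains are not equilibrated. They keep running while the hyper-parameters change. This method was analyzed by Younes [3] and is now widely used as persistent contrastive divergence [4], sometimes with additional "fast weights" [5].

Inoue and Tanaka [6] treated the procedure as the dynamics of a spin system with time dependent couplings. For the infinite range Ising model they obtained closed equations in which spins and hyper-parameters evolve on the same time scale. Their numerical solutions reached the true values, for both gradient descent and the EM algorithm. A spherical model of out-of-equilibrium learning has since been solved in Ref. [7].

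For the short range models used on images, the corresponding question is whether learning succeeds in a bounded number of sweeps, at a learning rate that does not depend on the number $N$ of pixels. The convergence theorems known to us either fix the system and let the learning rate tend to zero [3], or assume conditions that force rapid equilibration [8,9]. They give nothing uniform in $N$ at low temperature, where even the Ising ferromagnet needs $\exp(cN^{1-1/d})$ sweeps to equilibrate [10]. Results on relaxation within one phase [11] concern particular models at fixed parameters.

We show that equilibration is unnecessary. Our main result, Theorem 1, gives global convergence at a constant learning rate for every identifiable finite-range prior, at all temperatures. It assumes a confining penalty, a damping term, and a known weak noise. Its condition on the learning rate is a *lower* bound. Theorem 2 shows that for noiseless samples of a translation-invariant model, the undamped equation converges locally at every rate. Theorem 3 compares gradient descent with EM at an arbitrary noise level, where we prove approximate stationarity only.

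Several ingredients are borrowed. Holley [12] showed that on a lattice, vanishing entropy production forces a Gibbs state. Related estimates are standard in hydrodynamic limits [13], and small entropy production has been used to study slowly mixing chains [14]. The idea of letting penalized parameters move faster than the samples appears in work on mean-field minimax problems [9,15]. The link between one Gibbs update and the pseudo-likelihood [16] is in Ref. [17], and the free energy that we use for EM is that of Neal and Hinton [18]. The new step is to bound the work done by the moving hyper-parameters by a fraction of the entropy production, with no reference to a relaxation time.

Section II defines the model. Section III introduces the coupled dynamics and proves the estimates that we need. The theorems are stated and proved in Sec. IV, and Sec. V summarizes what is proved and what remains open.

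## II. STATISTICAL MECHANICAL FORMULATION

Pixels occupy the torus $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$, and take values in a finite set $S$. For each site $i$, let $\phi_i(\sigma)\in\mathbb R^k$ depend only on the pixels within sup-distance $r$ of $i$, with $|\phi_i|\le1$. Put $T=\sum_i\phi_i$ and $m=T/N$. The prior is

$$
\mu_\theta(\sigma)=\exp\{\theta\cdot T(\sigma)-Nf_N(\theta)\},\qquad \theta\in\mathbb R^k. \tag{1}
$$

Let $\operatorname{osc}_iF$ be the largest change of $F$ caused by changing pixel $i$. We assume the identifiability condition

$$
\frac1N\sum_i\operatorname{osc}_i(z\cdot T)^2\ge\kappa_0|z|^2\qquad(z\in\mathbb R^k) \tag{2}
$$

for some $\kappa_0>0$. Ising and Potts models are examples. So are short range $\pm J$ spin glasses with given signs, since $\phi_i$ may depend on $i$.

Each pixel is degraded independently by a channel $Q(\tau_i|\sigma_i)$ on $S$, with noise level $p=\max_a\{1-Q(a|a)\}<1$. Given the image $\tau$, the posterior is

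$$
\pi_\theta(\sigma)=\exp\{\theta\cdot T(\sigma)-N\psi_N(\theta)\}\prod_iQ(\tau_i|\sigma_i). \tag{3}
$$

Unless stated otherwise, $\tau$ is arbitrary and need not come from the model. We maximize the penalized marginal log-likelihood per pixel,

$$
L_N(\theta)=\psi_N(\theta)-f_N(\theta)-R(\theta). \tag{4}
$$

The penalty $R$ is convex and $C^2$. For some $A>1$ and $\eta\in[0,1]$ it satisfies

$$
\nabla^2R\succeq\eta I,\qquad \theta\cdot\nabla R(\theta)\ge M|\theta|\ \text{ for }|\theta|\ge A,\qquad M=3+2(2r+1)^d. \tag{5}
$$

For example, $R=M(|\theta|-A+1)_+^3$ has $\eta=0$ and vanishes on the arbitrarily large ball of radius $A-1$. Weight decay adds $\eta|\theta|^2/2$ to it. Write $\Theta=\{|\theta|\le A\}$. Since $|\nabla f_N|,|\nabla\psi_N|\le1$, every maximizer of $L_N$ lies in the interior of $\Theta$.

A constant is called *structural* if it depends only on $d,r,k,|S|,\kappa_0,A$. The letters $c,C$ denote positive structural constants unless we allow further dependence. No constant depends on $N$.

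## III. DYNAMICS OF SPINS AND HYPER-PARAMETERS

### A. Learning equations

Let $P_i^\theta$ be the operator that resamples pixel $i$ from its conditional law under $\mu_\theta$. Glauber dynamics has generator $\mathcal L_\theta=\sum_i(P_i^\theta-1)$, so one unit of time is one sweep.

A *free* chain $\sigma^-$ follows this dynamics, and a *clamped* chain $\sigma^+$ follows the Glauber dynamics of the posterior. Both use the current estimate $\vartheta_t$, which starts in $\Theta$ and obeys

$$
d\vartheta_t=\gamma\{m(\sigma_t^+)-m(\sigma_t^-)-\nabla R(\vartheta_t)\}\,dt-K\,dm(\sigma_t^-),\qquad 0\le K\le\gamma. \tag{6}
$$

For $K=0$ this is the lattice form of the learning equation of Ref. [6]. The last term moves $\vartheta$ by $O(K/N)$ at each spin update. For a noiseless image it amounts to adding a fast weight $K\{m(\tau)-m(\sigma^-)\}$ to the ordinary weight. This is the scheme of Ref. [5] in the limit where the fast weight decays instantly.

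In the *averaged equations*, $\rho_t^\pm$ are the laws of the two chains driven by a deterministic $\theta_t$. With

$$
m_\pm=\rho_t^\pm(m),\qquad b=\dot m_-,\qquad v=\dot\theta,\qquad g=m_+-m_--\nabla R(\theta),
$$

the hyper-parameters obey

$$
v=\gamma g-Kb. \tag{7}
$$

We have $|b|\le2(2r+1)^d$, so $d|\theta|/dt\le-\gamma$ whenever $|\theta|\ge A$. Every averaged solution therefore enters $\Theta$ and stays there.

**Lemma 1.** *Fix $\gamma,K,R$. The process $\vartheta_t$ stays in a ball $\Theta_1$ independent of $N$ and $t$. Start (6) and (7) from the same point of $\Theta_1$ and the same laws of the configurations. Then*

$$
\mathbb E|\vartheta_t-\theta_t|\le C_t\sup_{s\le t}\sum_\pm\big(\rho_s^\pm(|m-m_\pm(s)|^2)\big)^{1/2}, \tag{8}
$$

*where $C_t$ may depend on $t,\gamma,K,R$. For deterministic initial configurations, the right side is $O(N^{-1/2})$, uniformly in those configurations.*

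*Proof.* The variable $\lambda=\vartheta+Km(\sigma^-)$ has derivative $\gamma\{m(\sigma^+)-m(\sigma^-)-\nabla R(\vartheta)\}$. By convexity and (5),

$$
\lambda\cdot\nabla R(\vartheta)\ge R(\vartheta)-R(-Km(\sigma^-))\ge M|\lambda|-\text{const}.
$$

Hence $|\lambda|$ decreases when it is large, which proves boundedness.

Couple the chains of (6) and (7) using the same clocks and an optimal coupling at each update. Let $D_t$ be the expected density of disagreements, and let $x_t=\sum_\pm\mathbb E|m(\sigma_t^\pm)-m_\pm(t)|$. The update laws have finite range and are Lipschitz in $\theta$. Thus, with constants depending on $\gamma,K,R$,

$$
\dot D_t\le C(D_t+\mathbb E|\vartheta_t-\theta_t|),\qquad 
\mathbb E|\vartheta_t-\theta_t|\le K(x_0+x_t)+C\int_0^t(x_s+\mathbb E|\vartheta_s-\theta_s|)\,ds.
$$

Also $x_t$ is at most $CD_t$ plus the sum appearing in (8). Gronwall's inequality gives (8).

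Along a deterministic parameter path, one disagreement produces at most $e^{Cs}$ disagreements on average in time $s$. The martingale $s\mapsto\mathbb E[m(\sigma_t)|\sigma_s]$ therefore has jumps of size at most $Ce^{Ct}/N$, occurring at rate at most $N$. Its variance, given the initial configuration, is $O(1/N)$. ∎

### B. Entropy production

From now on $\rho=\rho^-$. Define the excess free energy and the entropy production per pixel by

$$
W=\frac1N\mathrm{KL}(\rho\|\mu_\theta),\qquad 
\mathcal P=\frac1N\sum_i\mathcal P_i,\qquad 
\mathcal P_i=\sum_\sigma(\rho-\rho P_i^\theta)(\sigma)\log\frac{\rho(\sigma)}{\rho P_i^\theta(\sigma)}.
$$

For $\theta\in\Theta$ we have $0\le W\le C$. For $t>0$ the law $\rho_t$ has full support. Since $\rho P_i^\theta/\mu_\theta$ does not depend on $\sigma_i$, the master equation gives

$$
\dot W=-\mathcal P+v\cdot(\nabla f_N(\theta)-m_-). \tag{9}
$$

Nonnegativity of $\mathrm{KL}(\rho\|\mu_{\theta'})$ gives

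$$
f_N(\theta')\ge f_N(\theta)+m_-\cdot(\theta'-\theta)-W\qquad(\theta'\in\mathbb R^k). \tag{10}
$$

**Lemma 2.** *Let $\theta\in\Theta$.*

*(a) If $\operatorname{osc}_iF\le1/N$ for all $i$, then $|\rho(\mathcal L_\theta F)|\le\sqrt{\mathcal P}$. In particular $|b|\le C\sqrt{\mathcal P}$.*

*(b) For every integer $1\le\ell\le n$, we have $W\le C/\ell+e^{C\ell^d}\mathcal P$.*

*If all entries of $Q$ are positive, these statements and (9), (10) also hold for the corresponding quantities $W_+,\mathcal P_+,\psi_N,m_+$ of the clamped chain, with constants depending on $\min Q$.*

*Proof.* We have $(x-y)^2\le\frac12(x+y)(x-y)\log(x/y)$, and $(\rho-\rho P_i)(P_iF)=0$. The Cauchy–Schwarz inequality gives

$$
|(\rho-\rho P_i)(F)|^2\le\mathcal P_i\,\frac{\rho+\rho P_i}{2}\big((F-P_iF)^2\big). \tag{11}
$$

Taking square roots and summing over $i$ proves (a).

For (b), remove a set $\Gamma$ of corridors of width $2r$, with $|\Gamma|\le CN/\ell$, so that the remaining sites form noninteracting boxes of side at most $\ell$. Every configuration on $\Gamma$ has $\mu_\theta$-probability at least $e^{-C|\Gamma|}$. The relative entropy of the marginals on $\Gamma$ is therefore at most $C|\Gamma|$.

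Given the pixels in $\Gamma$, the measure $\mu_\theta$ is a product over the boxes. Each factor has density between $e^{-C\ell^d}$ and $e^{C\ell^d}$ with respect to the uniform measure. By the bounded perturbation principle [19] and tensorization, the product satisfies a logarithmic Sobolev inequality with constant $e^{C\ell^d}$. The entropy production dominates the Dirichlet form of the square root of the density. Hence the averaged conditional relative entropy is at most $e^{C\ell^d}\sum_{i\notin\Gamma}\mathcal P_i$. The chain rule for relative entropy proves (b).

For the clamped chain, $\log Q$ is just an additional bounded single-site field. ∎

Thus $W$ is small whenever $\mathcal P$ and $1/n$ are small. This does not say that $\rho$ is close to $\mu_\theta$ in total variation.

### C. The restoring force

The negative log pseudo-likelihood of the free chain is

$$
U(\rho,\theta)=\rho(F_\theta),\qquad F_\theta(\sigma)=-\frac1N\sum_i\log\mu_\theta(\sigma_i|\sigma_{\setminus i}).
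$$

Differentiation gives

$$
\nabla_\theta U=\rho(\mathcal L_\theta m)=b,\qquad 
H:=\nabla_\theta^2U=\frac1N\sum_i\rho\big(\operatorname{Cov}_\theta(T|\sigma_{\setminus i})\big). \tag{12}
$$

For a noiseless image with $K=0$, in the region where $R$ vanishes, Eq. (7) therefore implies $\ddot\theta=-\gamma\nabla_\theta U$. The hyper-parameters move as a particle in a convex well. The next lemma says that this well is uniformly stiff, and that it moves only when entropy is produced.

**Lemma 3.** *There is a structural $\kappa\in(0,1]$ such that $\nabla^2f_N\succeq\kappa I$ on $\Theta$. Suppose an averaged solution has been in $\Theta$ for at least one unit of time. Then $\nabla_\theta^2U(\rho,\cdot)\succeq\kappa I$ on $\Theta$. Moreover, $V=U(\rho,\theta)-\min_\Theta U(\rho,\cdot)$ satisfies*

$$
0\le V\le C\mathcal P,\qquad|\dot V-b\cdot v|\le C\mathcal P,\qquad|\dot b-Hv|\le C\sqrt{\mathcal P}. \tag{13}
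$$

*Proof.* Every update chooses each value with probability at least $c$, whatever the neighboring pixels are. After one unit of time, every pattern on a box of radius $2r$ therefore has probability at least $c$. Equations (2) and (12) give the lower bound on $H$. The same bound holds with $\mu_\theta$ in place of $\rho$.

Color the torus with a bounded number of colors so that sites of the same color are more than $2r$ apart. Under $\mu_\theta$, given all the other colors, the pixels of one color are independent and $T$ is additive in them. Bound $\operatorname{Cov}_\theta(T)$ below by the mean conditional covariance and average over the colors. This gives the bound on $\nabla^2f_N=\operatorname{Cov}_\theta(T)/N$.

Let $\theta^\circ$ be the unique minimizer of $U(\rho,\cdot)$ on $\Theta$. Strong convexity and optimality give $\kappa|\theta-\theta^\circ|^2\le b\cdot(\theta-\theta^\circ)$. Consequently $|\theta-\theta^\circ|\le C\sqrt{\mathcal P}$, and $V\le b\cdot(\theta-\theta^\circ)\le C\mathcal P$. By the envelope theorem,

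$$
\dot V=b\cdot v+\rho\big(\mathcal L_\theta(F_\theta-F_{\theta^\circ})\big).
$$

The single-site oscillations of $F_\theta-F_{\theta^\circ}$ are at most $C|\theta-\theta^\circ|/N$, so Lemma 2(a) proves the second bound in (13). Finally $\dot b=Hv+\rho(\mathcal L_\theta\mathcal L_\theta m)$, and $\operatorname{osc}_i(\mathcal L_\theta m)\le C/N$. Lemma 2(a) proves the third bound. ∎

### D. The clamped chain at weak noise

**Lemma 4.** *There are structural constants $p_0,C_1$ with the following property. If $p\le p_0$, then $0\preceq\nabla^2\psi_N\preceq C_1pI$ on $\Theta$. Along any averaged solution that stays in $\Theta$,*

$$
|m_+-\nabla\psi_N(\theta)|+|\dot m_+|\le w_t:=C_1e^{-t/2}+C_1p\int_0^te^{-(t-s)/2}|v_s|\,ds. \tag{14}
$$

*Proof.* The clamped update law at $i$ is within $Cp$ of the point mass at $\tau_i$, and its derivative in $\theta$ is at most $Cp$. Couple two clamped chains with parameters $\theta_s$ and $\theta'$. For small $p$, their disagreement density satisfies

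$$
\dot D_s\le-\tfrac12D_s+Cp|\theta_s-\theta'|.
$$

Taking both chains stationary shows that $\nabla\psi_N$ is $Cp$-Lipschitz.

Next fix $t$, and take the second chain stationary at $\theta'=\theta_t$. Since $|\theta_s-\theta_t|\le\int_s^t|v|$,

$$
D_t\le e^{-t/2}+Cp\int_0^te^{-(t-s)/2}|v_s|\,ds.
$$

Both $m$ and its image under the clamped generator at $\theta_t$ have single-site oscillations at most $C/N$. Their stationary means are $\nabla\psi_N(\theta_t)$ and $0$. This proves (14). ∎

## IV. HYPER-PARAMETER ESTIMATION

### A. Gradient descent with damping

**Theorem 1.** *There is a structural constant $K_0$ such that the following holds. Suppose that*

$$
0\le K\le\gamma/K_0,\qquad K+\gamma\eta\ge K_0,\qquad p\le\frac1{K_0\gamma}. \tag{15}
$$

*Then $L_N$ has a unique maximizer $\hat\theta_N$. For every $\varepsilon>0$ there are $t_\varepsilon,N_\varepsilon$, depending only on $\varepsilon,\gamma,K,R$ and the structural data, such that the process (6) satisfies*

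$$
\sup_{t\ge t_\varepsilon}\mathbb E|\vartheta_t-\hat\theta_N|\le\varepsilon\qquad(N\ge N_\varepsilon). \tag{16}
$$

*This holds for every image $\tau$, every $\vartheta_0\in\Theta$, and all initial configurations.*

*If $\tau$ is generated by the model at a point $\theta_*$ where $R$ is minimal, then $\hat\theta_N\to\theta_*$ in probability.*

For example, $K=K_0$ and $\gamma=K_0^2$ work with no weight decay when $p\le K_0^{-3}$. With weight decay $\eta>0$ and a noiseless image, the ordinary equation $K=0$ works for every $\gamma\ge K_0/\eta$. Neither choice depends on $\varepsilon$ or $N$.

*Proof.* We take $K_0$ large. Condition (15) implies $\gamma\ge K_0/2\ge1$, so we may assume $p\le p_0$ and $C_1p\le\kappa/4$. By Lemmas 3 and 4, $L_N$ is uniformly strongly concave on $\Theta$, and its maximizer is unique.

Consider an averaged solution starting anywhere in $\Theta_1$. After a bounded time, which we take as the new origin, Lemmas 3 and 4 apply.

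*Step 1: a Lyapunov function.* Define

$$
\Lambda=L_N(\theta)-L_N(\hat\theta_N)+W,\qquad E=\frac{|v|^2}{2\gamma}+V,\qquad\nu=\eta+\frac K\gamma.
$$

By (9) and (7),

$$
\dot\Lambda=-\mathcal P+v\cdot g+v\cdot(\nabla\psi_N-m_+)
\le-\mathcal P+\frac{|v|^2}\gamma+\frac K\gamma v\cdot b+|v|w.
$$

Condition (15) gives $1/\gamma\le\nu/K_0$ and $(K/\gamma)^2\le\nu/K_0$. Since $|b|\le C\sqrt{\mathcal P}$, it follows that

$$
\dot\Lambda\le-\frac34\mathcal P+\frac{C\nu}{K_0}|v|^2+|v|w. \tag{17}
$$

Differentiating (7) gives $\dot v=\gamma(\dot m_+-b-\nabla^2R\,v)-K\dot b$. In $\dot E$, the term $-v\cdot b$ coming from $\dot v$ cancels the term $b\cdot v$ in $\dot V$. By (13),

$$
\dot E\le|v|w-\Big(\eta+\frac{\kappa K}\gamma\Big)|v|^2+\frac{CK}\gamma|v|\sqrt{\mathcal P}+C\mathcal P
\le-\frac{\kappa\nu}2|v|^2+C_2\mathcal P+|v|w, \tag{18}
$$

with a structural $C_2\ge1$. Divide (18) by $4C_2$ and add (17). As $\nu\ge K_0/\gamma$, for large $K_0$ we obtain

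$$
\frac d{dt}\Big(\Lambda+\frac E{4C_2}\Big)\le-\frac{\mathcal P}2-\frac{3|v|^2}\gamma+2|v|w
\le-\frac{\mathcal P}2-\frac{2|v|^2}\gamma+\gamma w^2.
$$

The definition of $w$ gives $d(w^2)/dt\le-w^2/2+2C_1^2p^2|v|^2$. Also $8\gamma C_1^2p^2\le1/\gamma$ for large $K_0$. Therefore

$$
\mathcal V=\Lambda+\frac E{4C_2}+4\gamma w^2
$$

satisfies

$$
\dot{\mathcal V}\le-\mathcal D,\qquad\mathcal D:=\frac{\mathcal P}2+\frac{|v|^2}\gamma+\gamma w^2. \tag{19}
$$

For the rest of the proof, constants may depend on $\gamma,K,R$. We have $|\mathcal V|\le C$, and hence $\int_0^\infty\mathcal D\,dt\le C$.

*Step 2: small dissipation identifies the maximizer.* Here $o(1)$ denotes a quantity that tends to zero, uniformly, as $\mathcal D+1/n\to0$. Lemma 2, (7) and (14) give

$$
W=o(1),\qquad m_-=\nabla\psi_N(\theta)-\nabla R(\theta)+o(1).
$$

Use (10) at $\theta'=\hat\theta_N$, together with strong convexity of $f_N$, to get

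$$
\frac\kappa2|\theta-\hat\theta_N|^2\le W+(m_--\nabla f_N(\hat\theta_N))\cdot(\theta-\hat\theta_N).
$$

At $\hat\theta_N$ we have $\nabla f_N=\nabla\psi_N-\nabla R$. By convexity of $R$ and Lemma 4, the right side is at most $\frac\kappa4|\theta-\hat\theta_N|^2+o(1)$. With (13), this proves

$$
|\theta-\hat\theta_N|=o(1),\qquad\mathcal V=o(1). \tag{20}
$$

*Step 3: convergence at all later times.* Choose $\delta\le\varepsilon^2$ so that $\mathcal D\le\delta$ implies $|\theta-\hat\theta_N|\le\varepsilon$ for large $n$. Then choose $\delta'$ so that $\mathcal D\le\delta'$ implies $|\mathcal V|\le\delta/2$ for large $n$.

Since $\int\mathcal D\le C$, the inequality $\mathcal D\le\delta'$ holds at some time $s\le2C/\delta'$, and also at arbitrarily late times. Equation (19) then gives $\int_s^\infty\mathcal D\le\delta$. Every unit interval after $s$ thus contains a time with $\mathcal D\le\delta$, and $\theta$ moves by at most $\sqrt{\gamma\delta}$ on that interval. Hence

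$$
|\theta_t-\hat\theta_N|\le(1+\sqrt\gamma)\,\varepsilon\qquad(t\ge2C/\delta').
$$

*Step 4: the random process.* By Step 3 we can choose $t_\varepsilon$ so that, for large $N$, every averaged solution starting in $\Theta_1$ is within $\varepsilon/2$ of $\hat\theta_N$ at time $t_\varepsilon$. For $t\ge t_\varepsilon$, condition on the state of (6) at time $t-t_\varepsilon$ and apply Lemma 1 over the remaining interval. This proves (16).

Finally, suppose that $\tau$ comes from $\theta_*$. For each $\theta$, the likelihood ratio against $\theta_*$ has mean at most one. Apply Markov's inequality on a finite net of $\Theta$, and use that $\psi_N-f_N$ is $2$-Lipschitz and $R\ge R(\theta_*)$. It follows that $L_N(\hat\theta_N)-L_N(\theta_*)\to0$ in probability. Strong concavity gives $\hat\theta_N\to\theta_*$. This last step is a form of the classical consistency theorem [20]. ∎

The short range of the interaction is essential. Take the infinite range model of Ref. [6], with a noiseless ordered image and $R=0$ near the true coupling. If the free chain starts with zero magnetization, it keeps zero magnetization for every fixed time as $N\to\infty$. The learned coupling then passes the true value and grows until the penalty stops it, whatever $\gamma$ and $K$ are. Lemma 2(b) excludes such false equilibria on a lattice.

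### B. Gradient descent without damping

Close to equilibrium, the spin system supplies its own damping.

**Theorem 2.** *Let the $\phi_i$ be the translates of a fixed local function $\phi$. Let $p=0$ and $K=0$, and let $R$ vanish near $\theta_*$. Draw $\tau$ from $\mu_{\theta_*}$ and start both chains at $\tau$. For every $\gamma>0$ there is $\delta_0>0$, independent of $N$, such that $|\vartheta_0-\theta_*|\le\delta_0$ implies*

$$
\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E|\vartheta_t-\theta_*|=0. \tag{21}
$$

No uniqueness of the Gibbs state, and no finiteness of a susceptibility, is assumed. In this subsection constants may also depend on $\gamma,\phi,\theta_*,R$.

We first study averaged solutions for which $\rho$ is translation invariant and $m_+$ is constant. Near $\theta_*$ they satisfy $\dot v=-\gamma b$. Put

$$
W_*=\frac1N\mathrm{KL}(\rho\|\mu_{\theta_*}),\qquad\Delta=W_*+|v|^2+|\theta-\theta_*|^2.
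$$

Let $\mathcal G$ be the compact set of translation-invariant Gibbs measures at $\theta_*$ on $\mathbb Z^d$. By the variational principle, a translation-invariant measure with zero excess specific free energy belongs to $\mathcal G$ [21, Chap. 15]. By upper semicontinuity of the entropy, the local expectations of $\rho$ therefore approach $\mathcal G$ as $W_*+1/n\to0$.

**Lemma 5.** *For every $\varepsilon>0$ there are $t_1\ge1$ and $\delta>0$ with the following property. If $n\ge1/\delta$ and $\Delta\le\delta$ on $[t-t_1,t]$, then*

$$
|v_t|\le\varepsilon\sup_{0<h\le t_1}\frac1h\int_{t-h}^t\big(\sqrt{\mathcal P}+|v|\big)\,ds. \tag{22}
$$

*Proof. Step 1: a positive operator.* For a local function $u$, with translates $u_x$, put

$$
D^\theta u=\sum_x(1-P_0^\theta)u_x.
$$

Only finitely many terms are nonzero, so $D^\theta u$ is local. Write $D=D^{\theta_*}$. Fix $\mu\in\mathcal G$ and define $\langle u,u'\rangle=\mu(Du\,Du')$. Since $\mu$ has full support, the null vectors are exactly those with $Du=0$. Divide them out and complete to a Hilbert space $\mathcal H$. This space is analogous to those used for nongradient particle systems [13].

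The map $u\mapsto Du$ defines an operator on a dense subspace of $\mathcal H$. Under $\mu$, the function $Du$ is orthogonal to every function that does not depend on $\sigma_0$. Hence

$$
\langle u,Du'\rangle=\sum_x\mu\big(Du\,(Du')_x\big)
=\lim_{B\uparrow\mathbb Z^d}\frac1{|B|}\,\mu\Big(\sum_{x\in B}(Du)_x\sum_{y\in B}(Du')_y\Big), \tag{23}
$$

where the first sum is finite and $B$ runs through cubes. So $D$ is symmetric and nonnegative.

In $\mathcal H$ we have $D^ju=(-\mathcal L_{\theta_*})^ju$, because translating a local function does not change its class. Expand the right side into products of factors $1-P_i$. A product vanishes unless each new site lies in the support of the preceding expression, and that support grows by at most $C$ sites per factor. There are therefore at most $C_u^j\,j!$ nonzero terms. Each is bounded by $2^j\|u\|_\infty$ and has support of size at most $C_uj$. Thus $\|D^ju\|\le C_u^j\,j!$ for $j\ge1$, after enlarging $C_u$.

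Nelson's theorem states that a symmetric operator with a dense set of such analytic vectors is essentially self-adjoint [22]. We keep the name $D$ for the closure. Local functions form a core for it.

We also need the implication

$$
D(z\cdot\phi)=0\text{ in }\mathcal H\quad\Longrightarrow\quad z=0. \tag{24}
$$

Indeed, the hypothesis says that $\mathcal L_{\theta_*}(z\cdot T)$ is constant on every large torus. Its mean is zero, so it vanishes. Irreducibility makes $z\cdot T$ constant, and (2) gives $z=0$.

*Step 2: the adjoint linearized dynamics.* On $\mathcal H\oplus\mathbb R^k$, with squared norm $\|u\|^2+|z|^2/\gamma$, define

$$
G(u,z)=\big(-Du-z\cdot\phi,\ \gamma\langle u,\phi\rangle\big).
$$

This is $(-D)\oplus0$ plus a skew-adjoint operator of finite rank. It therefore generates a contraction semigroup. After complexification, every nonzero imaginary point of its spectrum must be an eigenvalue, by the Fredholm alternative.

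Suppose $G(u,z)=i\omega(u,z)$ with $\omega$ real. Taking the real part of the inner product with $(u,z)$ gives $Du=0$. Then $i\omega u=-z\cdot\phi$, and (24) gives $z=0$. If $\omega\ne0$, also $u=0$. Thus the spectrum meets the imaginary axis at most at $0$, and every vector $(0,e)$ is orthogonal to $\ker G$.

The theorem of Arendt–Batty and Lyubich–Vũ [23] states that a bounded strongly continuous semigroup tends strongly to zero if its generator has countable imaginary spectrum and the adjoint generator has no imaginary eigenvalue. For a contraction semigroup on a Hilbert space, the generator and its adjoint have the same eigenvectors with imaginary eigenvalue. We may therefore apply the theorem on the invariant subspace $(\ker G)^\perp$. It gives

$$
y(s):=e^{sG}(0,e)\longrightarrow0\qquad(s\to\infty). \tag{25}
$$

Let $e$ be a coordinate vector, and let $\varepsilon'>0$. Choose $h\ge1$, the same for all $e$, so that $\|y(s)\|<\varepsilon'/4$ for $s\ge h/2$. Multiply $y$ by a smooth cutoff that equals one on $[0,h/2]$, vanishes at $h$, and has derivative bounded by $3/h$. The resulting path is $C^1$ and is continuous in the graph norm of $G$.

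Interpolate this path on a fine mesh, and approximate its interior nodes in the graph norm by local functions. We obtain a piecewise linear path $(u_s,z_s)$, with $u_s$ in a finite-dimensional space of local functions, such that

$$
(u_0,z_0)=(0,e),\qquad(u_h,z_h)=(0,0),\qquad
\big\|(\dot u_s,\dot z_s)-G(u_s,z_s)\big\|\le\varepsilon'/h. \tag{26}
$$

*Step 3: comparison with the nonlinear dynamics.* For local $u$ and large $n$, translation invariance gives

$$
X_t(u):=\frac d{dt}\rho_t(u)=-\rho_t(D^{\theta_t}u).
$$

In particular $X_t(\phi)=b$. Equation (11), and one more differentiation, give

$$
|X_t(u)|^2\le\mathcal P\,\frac{\rho+\rho P_0^\theta}2\big((D^\theta u)^2\big), \tag{27}
$$

$$
\frac d{dt}X_t(u)=-X_t(D^\theta u)+v\cdot\rho P_0^\theta(D^\theta u\,D^\theta\phi). \tag{28}
$$

The function $\Xi(s)=X_{t-s}(u_s)+z_s\cdot v_{t-s}/\gamma$ satisfies $\Xi(0)=e\cdot v_t/\gamma$ and $\Xi(h)=0$. By (28) and $\dot v=-\gamma b$,

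$$
\Xi'(s)=X_{t-s}\big(\dot u_s+D^\theta u_s+z_s\cdot\phi\big)
+v\cdot\big\{\dot z_s/\gamma-\rho P_0^\theta(D^\theta u_s\,D^\theta\phi)\big\},
$$

where $\rho,\theta,v$ are evaluated at time $t-s$.

Bound the first term by (27). At $(\rho,\theta)=(\mu,\theta_*)$, the resulting coefficients of $\sqrt{\mathcal P}$ and $|v|$ are at most $C\varepsilon'/h$, by (26), with $C$ depending only on $\gamma$. These coefficients depend continuously on $\theta$ and on finitely many local expectations, uniformly in $s$. Choose $\varepsilon'$ small and integrate over $s$. We conclude that there is a neighborhood $O_\mu$ of $(\mu,\theta_*)$ such that

$$
|v_t|\le\frac\varepsilon h\int_{t-h}^t(\sqrt{\mathcal P}+|v|)\,ds
$$

whenever $(\rho,\theta)$ stays in $O_\mu$ on $[t-h,t]$.

Cover $\mathcal G\times\{\theta_*\}$ by finitely many of these neighborhoods, each shrunk by a factor two. Let $t_1$ be the largest of the corresponding values of $h$. For small $\delta$, the pair $(\rho_t,\theta_t)$ lies in one of the shrunk neighborhoods. The derivatives $-\rho_s(D^{\theta_s}u)$ of the finitely many defining expectations are uniformly small on $[t-t_1,t]$, since they vanish on $\mathcal G\times\{\theta_*\}$. The path therefore stays in the original neighborhood throughout this interval. This proves (22). ∎

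*Proof of Theorem 2. Step 1: stability.* Near $\theta_*$, Eq. (9) gives

$$
\dot W_*=-\mathcal P+(\theta-\theta_*)\cdot b.
$$

Put $q=|\theta-\theta_*|^2/(2\gamma)$. Using $\dot v=-\gamma b$ and $|b|\le C\sqrt{\mathcal P}$, we obtain

$$
\frac d{dt}(W_*+\dot q)=-\mathcal P+\frac{|v|^2}\gamma,\qquad\dot\Delta\le C\Delta. \tag{29}
$$

Fix a starting time $s$ and put $Y(t)=\int_s^t(\mathcal P+|v|^2)$. Suppose $\Delta\le\delta\le1$ on $[s,t]$, with $\delta$ as in Lemma 5.

On $[s,s+t_1]$, bound $|v|^2$ by the second inequality in (29). At later times, use (22) and the $L^2$ boundedness of the Hardy–Littlewood maximal operator. This gives

$$
\int_s^t|v|^2\le C_\varepsilon\Delta(s)+C\varepsilon^2Y(t),
$$

where the second constant is absolute. Fix $\varepsilon$ so that $(1+1/\gamma)C\varepsilon^2\le1/2$. Integrating the first identity in (29) yields

$$
W_*(t)+\tfrac12Y(t)+\dot q(t)\le C_3\Delta(s). \tag{30}
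$$

Integrating $d|v|^2/dt=-2\gamma v\cdot b$ yields

$$
|v_t|^2\le\Delta(s)+CY(t). \tag{31}
$$

Now let $o(1)$ refer to the limit $\Delta(s)+1/n\to0$, uniformly in $t$. We claim that $|\theta_t-\theta_*|=o(1)$. For $t\le s+1$ this follows from (29).

Suppose $t\ge s+1$ and $Y(t)\le2C_3\Delta(s)$. Equations (31) and (30) give $v_t=o(1)$ and $W_*(t)=o(1)$. The function $b$ is uniformly Lipschitz in time and $\int_s^t|b|^2\le CY(t)$, so $b_t=o(1)$. Also $\nabla_\theta U(\rho_t,\theta_*)=-\rho_t(D\phi)=o(1)$, because $\rho_t$ approaches $\mathcal G$. Lemma 3 gives

$$
\kappa|\theta_t-\theta_*|\le|b_t-\nabla_\theta U(\rho_t,\theta_*)|=o(1).
$$

Once $Y$ exceeds $2C_3\Delta(s)$, Eq. (30) forces $\dot q<0$, so the distance to $\theta_*$ cannot increase. This proves the claim.

It follows that $\dot q=o(1)$. Equations (30) and (31) then give $Y(t)+\Delta(t)=o(1)$. If $\Delta(s)+1/n$ is small enough, $\Delta$ can therefore never reach $\delta$, and

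$$
\sup_{t\ge s}\Delta(t)+\int_s^\infty(\mathcal P+|v|^2)\,dt=o(1). \tag{32}
$$

*Step 2: the initial law.* Classify images by the frequencies of all patterns on a box of radius $\ell_N$. Let $\ell_N\to\infty$ so slowly that there are $e^{o(N)}$ classes. With probability tending to one, $\tau$ belongs to a class of probability at least $e^{-o(N)}$. Condition on such a class.

The resulting initial law $\rho_0$ is translation invariant, and $m_+=m(\tau)$ is constant on the class. We have $v_0=0$, and $W_*(0)\to0$ uniformly over these classes. Thus the estimates of Step 1 apply from $s=0$ when $\delta_0$ is small and $N$ is large.

Dependence on the initial configuration travels only along successive clock rings at sites within distance $2r$. Hence, for fixed $t$, the function $\mathbb E[\phi_i(\sigma_t)|\sigma_0]$ is uniformly approximated by a function of the pattern within distance $\ell_N$ of $i$, the same function for every $i$. The spatial average of this approximation is constant on the class. Together with the martingale bound in Lemma 1, this shows that the right side of (8) tends to zero. It remains to prove convergence of the averaged solution.

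*Step 3: convergence.* By (32), for every $\delta'>0$ there is a time $s\le C/\delta'$ at which $\mathcal P+|v|^2\le\delta'$. Let $o(1)$ now refer to the limit $\delta'+1/n\to0$. At time $s$, Lemma 2(b) gives $W=o(1)$, and $m_-=m_+-v/\gamma=m_++o(1)$.

Apply (10) to the pairs $(\rho_s,\theta_s)$ and $(\rho_0,\theta_*)$. Both $\theta_s$ and $\theta_*$ minimize $f_N(\theta)-\theta\cdot m_+$ on $\Theta$ up to $o(1)$. Strong convexity gives $\theta_s-\theta_*=o(1)$. Since $W_*\le W+2|\theta-\theta_*|$, we obtain $\Delta(s)=o(1)$.

Applying (32) again, from this time $s$, gives $|\theta_t-\theta_*|=o(1)$ for all $t\ge C/\delta'$. This proves (21). ∎

### C. EM algorithm and arbitrary noise

We now drop the weak noise assumption, and with it the concavity of $L_N$. Call $\theta\in\Theta$ *$\varepsilon$-stationary* if there is a vector $y$, with $|y|\le1$, such that

$$
F(\theta')\ge F(\theta)+y\cdot(\theta'-\theta)-\varepsilon\qquad(\theta'\in\Theta) \tag{33}
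$$

holds both for $F=\psi_N$ and for $F=f_N+R$. For $\varepsilon=0$ this is equivalent to $\nabla L_N(\theta)=0$. The formulation (33) remains meaningful when the limiting free energies have corners.

The EM algorithm keeps a running average of the clamped statistic and solves the M step exactly:

$$
\dot y_t=\gamma\{m(\sigma_t^+)-y_t\},\qquad
\vartheta_t=\arg\max_\theta\{\theta\cdot y_t-f_N(\theta)-R(\theta)\},\qquad|y_0|\le1. \tag{34}
$$

It needs no free chain. It does need the function $f_N$, which is independent of the image.

**Theorem 3.** *Suppose all entries of $Q$ are positive, and let $\varepsilon>0$. There is $\gamma_\varepsilon>0$, independent of $N$, such that the following holds for each of these algorithms:*

*(a) gradient descent (6), with $K=0$ and any $0<\gamma\le\gamma_\varepsilon$;*

*(b) the EM algorithm (34), with any $\gamma>0$.*

*There are $t_0,N_0$ such that, for $N\ge N_0$, every image, every initial state and every $s\ge0$, the expected fraction of $[s,s+t_0]$ on which $\vartheta_t$ is not $\varepsilon$-stationary is at most $\varepsilon$.*

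*Proof.* Constants may depend on $R$ and $\min Q$. The M step takes values in $\Theta$ and is $1/\kappa$-Lipschitz in $y$, so the proof of Lemma 1 also applies to (34). Moving $\theta$ slightly changes the error in (33) only slightly. By the Markov property, it therefore suffices to treat averaged solutions on $[0,t_0]$, uniformly in their initial states.

(b) We have $y=\nabla(f_N+R)(\theta)$, so $v\cdot\dot y\ge0$ by convexity. The clamped version of (9) gives

$$
\frac d{dt}(L_N-W_+)=\mathcal P_++v\cdot(m_+-y)=\mathcal P_++\frac{v\cdot\dot y}\gamma\ge\mathcal P_+.
$$

Thus $\int_0^\infty\mathcal P_+\le C$. Moreover,

$$
\frac d{dt}(m_+-y)=\dot m_+-\gamma(m_+-y),\qquad|\dot m_+|\le C\sqrt{\mathcal P_+},
$$

which gives $\int_0^\infty|m_+-y|^2\le C_\gamma$.

By Lemma 2(b), for large $n$ we have $W_++2A|m_+-y|\le\varepsilon$ outside a set of times whose measure is bounded independently of $N$. At the other times, $y$ satisfies (33) for $\psi_N$ by (10), and for $f_N+R$ by convexity. Taking $t_0$ large proves (b).

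(a) Put $t_0=B/\gamma$, where $B$ will be chosen below. Suppose the assertion fails along a sequence with $\gamma\to0$ and $N\to\infty$. Since $|v|\le C\gamma$, Eq. (9) gives

$$
\int_0^{B/\gamma}(\mathcal P+\mathcal P_+)\,dt\le C(1+B).
$$

Rescale time to $[0,B]$. Both entropy productions then tend to zero in $L^1$. By Lemma 2(b), so do $W$ and $W_+$.

Pass to a subsequence along which the paths $\theta$ converge uniformly and $m_\pm$ converge weakly. We may also assume that $f_N$ and $\psi_N-\psi_N(0)$ converge locally uniformly to convex functions $f$ and $\psi$. By (10), the limits satisfy

$$
m_-\in\partial f(\theta),\qquad m_+\in\partial\psi(\theta),\qquad\dot\theta=m_+-m_--\nabla R(\theta)
$$

at almost every time. Applying the subgradient inequality on both sides of a time of differentiability gives $df(\theta)/dt=m_-\cdot\dot\theta$, and likewise for $\psi$. Hence

$$
\int_0^B|\dot\theta|^2dt=\big[(\psi-f-R)(\theta_t)\big]_0^B\le C.
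$$

At almost every time with $|\dot\theta|\le\varepsilon/(4A)$, the vector $y=m_+$ satisfies the limiting form of (33) with error $\varepsilon/2$. By uniform convergence, it satisfies (33) with error $\varepsilon$ far along the sequence. The remaining times have measure at most $16A^2C/\varepsilon^2$. This is less than $\varepsilon B$ if $B$ is large, a contradiction. ∎

The proof of Theorem 3 does not require the two chains to have the same statistic. It uses (2) only to make $f_N+R$ strongly convex on $\Theta$. It therefore also covers the joint estimation of the coupling $J$ and the field $h$ for the binary symmetric channel of Ref. [6]. To see this, take $Q$ constant, append $\sum_i\tau_i\sigma_i$ to the clamped statistic and $0$ to the free statistic, add $\log(2\cosh h)$ to $R$, and rescale so that $|\phi_i|\le1$.

## V. SUMMARY

We studied the simultaneous evolution of spins and hyper-parameters on finite-dimensional lattices, with no mixing assumption on the prior. With a confining penalty and a known weak noise, sufficiently fast damped learning converges globally. Any fixed accuracy costs $O(N)$ spin updates, and the constant learning rate leaves no bias as $N\to\infty$. For noiseless samples of a translation-invariant model, with the chain started at the sample, the undamped equation converges locally at every rate.

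At arbitrary noise the two algorithms receive different guarantees. EM with an exact M step has a monotone free energy, so it reaches approximate stationarity at any rate. For gradient descent we proved the same conclusion at a small rate, which depends on the accuracy but not on $N$.

The times given by our proofs grow very rapidly as the tolerance decreases, and we claim no polynomial dependence on it. We have not treated continuous channels such as the Gaussian one. It also remains open whether Theorem 2 holds globally for the Ising model, and whether the marginal likelihood of the lattice Ising model has spurious local maxima at strong noise.

## References

[1] S. Geman and D. Geman, IEEE Trans. Pattern Anal. Mach. Intell. **6**, 721 (1984).

[2] D. H. Ackley, G. E. Hinton and T. J. Sejnowski, Cognitive Science **9**, 147 (1985).

[3] L. Younes, Ann. Inst. H. Poincaré Probab. Statist. **24**, 269 (1988); Probab. Theory Relat. Fields **82**, 625 (1989).

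[4] T. Tieleman, *Training restricted Boltzmann machines using approximations to the likelihood gradient*, ICML (2008).

[5] T. Tieleman and G. E. Hinton, *Using fast weights to improve persistent contrastive divergence*, ICML (2009).

[6] J. Inoue and K. Tanaka, *Dynamics of the maximum marginal likelihood hyper-parameter estimation in image restoration: gradient descent vs. EM algorithm*, arXiv:cond-mat/0107023.

[7] T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031.

[8] P. F. Valsecchi Oliva, O. D. Akyildiz and A. Duncan, *Uniform-in-time convergence bounds for persistent contrastive divergence algorithms*, preprint (2025).

[9] Y. Lu, *Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective*, ICML (2023).

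[10] F. Martinelli, *Lectures on Glauber dynamics for discrete spin models*, in Lecture Notes in Math. **1717** (Springer, 1999).

[11] R. Gheissari and A. Sly, *Rapid phase ordering of Ising dynamics on $\mathbb Z^2$*, arXiv:2605.08052; V. Paliy and Y. Sohn, *Rapid mixing within a phase for Ising models*, arXiv:2610.23777.

[12] R. Holley, Commun. Math. Phys. **23**, 87 (1971).

[13] C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems* (Springer, 1999).

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, FOCS (2024).

[15] C. Domingo-Enrich, A. Bietti, M. Gabrié, J. Bruna and E. Vanden-Eijnden, *Dual training of energy-based models with overparametrized shallow neural networks*, preprint (2021).

[16] J. Besag, The Statistician **24**, 179 (1975).

[17] A. Hyvärinen, Neural Computation **18**, 2283 (2006).

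[18] R. M. Neal and G. E. Hinton, in *Learning in Graphical Models*, edited by M. I. Jordan (Kluwer, 1998), p. 355.

[19] R. Holley and D. Stroock, J. Stat. Phys. **46**, 1159 (1987).

[20] F. Comets and B. Gidas, Ann. Appl. Probab. **2**, 142 (1992).

[21] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (de Gruyter, 2011).

[22] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II* (Academic Press, 1975), Theorem X.39.

[23] W. Arendt and C. J. K. Batty, Trans. Amer. Math. Soc. **306**, 837 (1988); Yu. I. Lyubich and Q. P. Vũ, Studia Math. **88**, 37 (1988).
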